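# The Critical Regularization in the Sample Complexity of Optimal Transport

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When the quadratic transport cost between two distributions is computed from $n$ samples in dimension $d\ge5$, the error is of order $n^{-2/d}$, see Chizat et al. (2020) and Manole and Niles-Weed (2024). Regularization is the standard remedy. Genevay et al. (2019) proved that an entropic penalty of any fixed weight $\varepsilon>0$ restores the rate $n^{-1/2}$. Ambrosio, Bergh, Freidling and Streck (n.d.) extended this to penalties with a smooth, non-degenerate conjugate.

In their experiments with the Tsallis entropy of index $q$, Ambrosio et al. looked for a *critical* $\varepsilon$ at which the convergence changes its character. For $q\ge1$ such a change can only be a finite-sample effect, because González-Sanz, Nutz and Stromme (2026) have since proved the parametric rate for every $\varepsilon$. The experiments also include indices $q<1$, among them the Hellinger penalty. These penalties grow only linearly, and neither paper's theory covers them.

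We determine for which $q$ a true critical regularization exists. Let $d\ge5$ and consider densities on the flat torus that are bounded above and below.

* If $q\ge1-2/d$, there is none. For every $\varepsilon>0$ the optimal plan has a bounded density, the error is $\mathcal O(n^{-1/2})$ and the bias is $\mathcal O(n^{-1})$.
* If $q<1-2/d$, then for *every* pair of densities the error is $\mathcal O(n^{-1/2})$ for large $\varepsilon$ and of exact order $n^{-2/d}$ for small $\varepsilon$. This also holds on the cube.
* In the latter case, for uniform marginals, the exponent jumps from $1$ to $2/d$ at one explicit value $\varepsilon_c$. At $\varepsilon_c$ itself it equals
$$\theta=\min\Big\{1,\ \frac{d+2-2\gamma}{\min(d,\,2\gamma+2)}\Big\},\qquad\gamma=\frac1{1-q}.\tag{1}$$
* No other estimator avoids the transition. Near the uniform distribution, the minimax risk is $\mathcal O(n^{-1/2})$ above $\varepsilon_c$ and $n^{-2/d+o(1)}$ below it.

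Section 2 sets up the problem and Section 3 reviews the closest results. Section 4 contains the main analytic step, a regularity estimate valid down to and including $q=1-2/d$. The first two statements are proved in Section 5, the third in Section 6 and the last in Section 7.

## 2 Optimal Transport

Let $X$ be the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or the cube $[0,1]^d$, with Lebesgue measure $\lambda$ and cost $c=\frac12\operatorname{dist}^2$. Let $\mathcal P_\Lambda$ be the set of probability measures on $X$ with density in $[1/\Lambda,\Lambda]$. Except in Theorem 3.1, we take
$$0<q<1,\qquad\gamma=\frac1{1-q}>1,\qquad\tau=\gamma\varepsilon.$$
Thus $q\ge1-2/d$ is equivalent to $2\gamma\ge d$.

**Definition 2.1** (Tsallis-Regularized Optimal Transport)**.** For a coupling $\pi\in\Pi(\alpha,\beta)$, let $p$ be the density of its absolutely continuous part with respect to $\alpha\otimes\beta$. We set
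$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int c\,d\pi-\frac\tau q\int p^q\,d(\alpha\otimes\beta).$$

Up to an additive constant, this is the problem with penalty $\varepsilon\Phi$, where $\Phi(z)=\frac{z^q-1-q(z-1)}{q(q-1)}$. Excluding singular plans, as Ambrosio et al. do, leaves the infimum unchanged. Indeed, averaging a plan over products of small cubes changes its cost arbitrarily little and, by Jensen's inequality, does not increase its penalty.

**Example 2.1** (Hellinger regularization)**.** For $q=1/2$ we have $\Phi(z)=2(\sqrt z-1)^2$ and $\gamma=2$.

For $t>0$ define
$$h(t)=\Big(\frac\tau t\Big)^\gamma,\qquad\Gamma(t)=\min_{z\ge0}\Big(tz-\frac\tau qz^q\Big)=-\frac{t\,h(t)}{\gamma-1}=-\frac{\tau\,h(t)^q}{\gamma-1}.$$
The minimum is attained at $z=h(t)=\Gamma'(t)$. We put $\Gamma(0)=-\infty$.

**Theorem 2.2** (Dual formulation; Terjék and González-Sánchez (2022), Theorem 3)**.** *Let $\alpha,\beta\in\mathcal P_\Lambda$. Then $\mathrm{OT}_\varepsilon(\alpha,\beta)$ is the maximum of*
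$$J(u,v)=\int u\,d\alpha+\int v\,d\beta+\int\Gamma(c-u\oplus v)\,d(\alpha\otimes\beta)$$
*over Lipschitz functions with $u\oplus v\le c$. Let $(u,v)$ be a maximizer and $D=c-u\oplus v$. Every optimal plan has the form*
$$\pi=p\,(\alpha\otimes\beta)+\sigma,\qquad p=h(D),$$
*with $\sigma$ singular and supported in $\{D=0\}$. For every $x$, the number $u(x)$ maximizes $a+\int\Gamma(c(x,\cdot)-v-a)\,d\beta$ over $a\le\min(c(x,\cdot)-v)$, and symmetrically for $v$.*

The function $D$ is unique because $\Gamma$ is strictly concave. We write
$$\delta=\min D,\qquad m=\sigma(X\times X)=1-\int p\,d(\alpha\otimes\beta).$$
If $\delta>0$, then $m=0$ and $p\le h(\delta)$.

**Lemma 2.3.** *The functions $u,v$ are $\sqrt d$-Lipschitz. The functions $\frac12|x|^2-u(x)$ and $\frac12|y|^2-v(y)$ are convex, where potentials on the torus are extended periodically. Moreover,*
$$\tau-4d\le D\le\tau+4d.$$
*Finally, $\delta$ depends continuously on $\varepsilon$ and, in the uniform norm, on the two densities.*

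*Proof.* By Theorem 2.2, $u(x)$ is the supremum of all $a<\min(c(x,\cdot)-v)$ with $\int h(c(x,\cdot)-v-a)\,d\beta\le1$. Hence $u$ inherits the Lipschitz constant of $c$. Substitute $a=\frac12|x|^2-A$. Then $c(x,y)-a$ is concave in $(x,A)$, and $h$ is convex and decreasing. The admissible pairs $(x,A)$ therefore form a convex set, which proves the convexity claim.

The oscillation of $D$ is at most $4d$. We have $\max D\ge\tau$ since $\int p\le1$. We have $\min D\le\tau$ since either $\delta=0$ or $\int p=1$.

Along a convergent sequence of data, normalized maximizers have uniformly convergent subsequences. As $\Gamma\le0$, Fatou's lemma shows that each limit is a maximizer for the limiting data. Uniqueness of $D$ gives the continuity. □

## 3 Sample Complexity for Superlinear Regularization

Let $X_1,\dots,X_n\sim\alpha$ and $Y_1,\dots,Y_n\sim\beta$ be independent, with empirical measures $\hat\alpha_n,\hat\beta_n$. The error and the bias are
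$$\Delta_n=\mathbb E\big|\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|,\qquad b_n=\mathbb E\,\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)-\mathrm{OT}_\varepsilon(\alpha,\beta).$$
All rates are for fixed $\varepsilon$ and $n\to\infty$. Following work of Rigollet and Stromme (2025) and González-Sanz, Eckstein and Nutz (2025), among others, the superlinear case stands as follows.

**Theorem 3.1** (González-Sanz, Nutz and Stromme (2026), Corollary 3.2 and Theorem 1.2)**.** *For the Tsallis penalty of index $q\ge1$, compactly supported marginals and a bounded cost, $\Delta_n=\mathcal O(n^{-1/2})$. If $q\le2$, the cost is Lipschitz, and the densities are bounded above and below on convex supports, then also $b_n=\mathcal O(n^{-1})$.*

The first bound rests on an estimate for the density $p$. For a superlinear penalty, bounded potentials yield a bounded density. For $q<1$ they do not, because $h$ has a pole, and one has to show that $\delta>0$.

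Terjék and González-Sánchez (2022) allow for singular plans and give a sufficient condition for $\delta>0$, based on the Lipschitz bound (their Definition 5). In our setting it holds for all $\varepsilon$ when $\int_{|z|<1}|z|^{-\gamma}dz=\infty$, that is, when $q\ge1-1/d$. The regularity theory of Gvalani and Koch (2026) concerns superlinear penalties.

To reach $q=1-2/d$, one would like $D$ to grow at most quadratically away from its minimum. Lemma 2.3 bounds the second derivatives of $D$ from the wrong side. We prove instead that the *product of the volumes* of the sublevel sets in $x$ and in $y$ is as large as quadratic growth would make it.

The number $1-2/d$ is familiar as the integrability threshold of the Barenblatt profiles of fast diffusion, and the way singular mass arises below it is the saturation mechanism of the ideal Bose gas. Absence of singular mass does not by itself give the parametric rate, as Example 6.1 will show.

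## 4 Regularity of the Maximizers

**Proposition 4.1.** *Let $X=\mathbb T^d$, $q\ge1-2/d$ and $\alpha,\beta\in\mathcal P_\Lambda$. For every $\varepsilon>0$ we have $\delta\ge\delta_0(d,q,\Lambda,\varepsilon)>0$. If $q>1-2/d$, then*
$$\|p\|_\infty\le C(d,q,\Lambda)\Big(1+\varepsilon^{-\frac d{2-d(1-q)}}\Big).$$

No continuity of the densities is assumed. We first derive an a priori estimate in four lemmas, **assuming $0<\delta\le1$**. Constants in these lemmas depend only on $d,q,\Lambda$.

Let $D(x_0,y_0)=\delta$, with representatives such that $y_0-x_0\in Q=[-\frac12,\frac12]^d$. On $\mathbb R^d$ define
$$\varphi(x)=\tfrac12|x_0+x-y_0|^2-u(x_0+x)-v(y_0),\qquad\psi(y)=\tfrac12|x_0-y_0-y|^2-u(x_0)-v(y_0+y).$$
Both functions are convex, with minimum $\delta$ at the origin. Every statement below has a counterpart with $x$ and $y$ exchanged.

We have $\frac14|y|^2-C\le\psi(y)\le|y|^2+C$. Also $\psi(y)\ge D(x_0,y_0+y)$, with equality on $\Omega=x_0-y_0+Q$. For $y\in\Omega$, put $w=y_0+y-x_0\in Q$. Expanding the square gives
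$$D(x_0+x,y_0+y)=\psi(y)+a(x)-x\cdot y-\ell(x,y),\qquad a=\varphi-\delta\ge0,$$
where $\ell=\frac12|w-x|^2-c(x,w)\ge0$ accounts for the cut locus. If $|x|_\infty\le\frac12$, then
$$\ell=\sum_i\big(|w_i-x_i|-\tfrac12\big)_+\le\sum_i|x_i|\,\mathbf 1_{S_i},\qquad S_i=\{y\in\Omega:|w_i|\ge\tfrac12-|x_i|\}.\tag{2}$$

Let $\beta_0$ be the translate of $\beta$ by $-y_0$, viewed on $\Omega$. Since $\delta>0$, the marginal constraint holds at every point:
$$\int_\Omega\big(\psi+a(x)-x\cdot y-\ell\big)^{-\gamma}d\beta_0=\int_\Omega\psi^{-\gamma}d\beta_0=\tau^{-\gamma}.\tag{3}$$
Let $\nu$ be the probability measure proportional to $\psi^{-\gamma-1}\beta_0$. Define $\mu$ in the same way from $\varphi$ and $\alpha$, and introduce the positive definite matrices
$$H=\int\frac{yy^T}{\psi(y)}\,d\nu,\qquad G=\int\frac{xx^T}{\varphi(x)}\,d\mu.$$

**Lemma 4.2.** *We have $\int y\,d\nu=0$. There is a constant $K$ such that for all $x\in\mathbb R^d$,*
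$$\int\min\Big(\frac{(x\cdot y)^2}{\psi(y)},\,|x\cdot y|\Big)d\nu(y)\le K\varphi(x).\tag{4}$$

*Proof.* Let $x\to0$, with constants momentarily depending on $\delta$. Then $a$ and $\ell$ are $\mathcal O(|x|)$, and $\int\ell\,d\nu=\mathcal O(|x|^2)$ by (2). Expanding (3) gives $a(x)=x\cdot\int y\,d\nu+\mathcal O(|x|^2)$. Since $a\ge0$, the mean of $\nu$ vanishes.

For arbitrary $x$, put $r=(a-x\cdot y)/\psi>-1$. Dropping $\ell\ge0$ from (3) gives $\int\psi\,[(1+r)^{-\gamma}-1]\,d\nu\le0$. With $\omega(r)=\min(r^2,|r|)$ we have $(1+r)^{-\gamma}-1+\gamma r\gtrsim\omega(r)$. Hence
$$\int\psi\,\omega(r)\,d\nu\lesssim\int\psi\,r\,d\nu=a.$$
Now use $\omega(x\cdot y/\psi)\le4\omega(r)+4a/\psi$ and $a\le\varphi$. □

The matrices $H$ and $G$ play the role of the Hessians of $\varphi$ and $\psi$ at the origin. We do not bound them separately, but we can bound their product.

**Lemma 4.3.** $\operatorname{tr}(HG)\le C$.

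*Proof.* The substitution $y\mapsto Ly$, $x\mapsto L^{-T}x$ preserves (4), its counterpart and $T=\operatorname{tr}(HG)$. So assume $H=I$. The measures $d\tilde\mu=|x|^2\varphi^{-1}d\mu$ and $d\tilde\nu=|y|^2\psi^{-1}d\nu$ have masses $T$ and $d$, and
$$\iint\cos^2\angle(x,y)\,d\tilde\mu\,d\tilde\nu=T.$$
Thus the pairs with $\cos^2\angle(x,y)\ge1/(2d)$ have mass at least $T/2$. Partition $\mathbb R^d\setminus\{0\}$ into finitely many sufficiently narrow cones. We find cones $U,V$ and $\kappa=\kappa(d)>0$ such that
$$|x\cdot y|\ge\kappa|x||y|\ \text{ on }U\times V,\qquad\tilde\mu(U)\tilde\nu(V)\gtrsim T.$$

Call $(x,y)\in U\times V$ *mild* if $|x\cdot y|\le\max(\varphi(x),\psi(y))$. Dividing (4) by $\varphi(x)$ and integrating in $x$ gives
$$\iint_{|x\cdot y|\le\psi}\frac{(x\cdot y)^2}{\varphi\psi}\,d\mu\,d\nu\le K.$$
Together with its counterpart, this bounds the $\tilde\mu\otimes\tilde\nu$-mass of the mild pairs by $2K/\kappa^2$. If they carry more than one eighth of the mass of $U\times V$, we are done. Suppose they do not.

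Let $r_*$ be a median of $|x|/\varphi(x)$ under $\tilde\mu|_U$, and $s_*$ a median of $|y|/\psi(y)$ under $\tilde\nu|_V$. There is an $x\in U$ with $|x|/\varphi(x)\ge r_*$ whose mild partners have mass at most $\tilde\nu(V)/4$. Let $V'$ consist of the remaining $y\in V$ with $|y|/\psi(y)\le s_*$. Then $\tilde\nu(V')\ge\tilde\nu(V)/4$, and (4) gives
$$K\ge\frac1{\varphi(x)}\int_{V'}|x\cdot y|\,d\nu\ge\kappa r_*\int_{V'}\frac{\psi(y)}{|y|}\,d\tilde\nu\ge\frac{\kappa r_*}{4s_*}\,\tilde\nu(V).$$
By symmetry, $K\ge\frac{\kappa s_*}{4r_*}\tilde\mu(U)$. Multiplying the two inequalities yields $\tilde\mu(U)\tilde\nu(V)\le16K^2/\kappa^2$. □

Define the sublevel sets $A_t=\{\varphi\le\delta+t\}$ and $B_t=\{\psi\le\delta+t\}$, and the symmetric polar
$$B_t^\circ=\{x:|x\cdot y|\le1\text{ for all }y\in B_t\}.$$

**Lemma 4.4.** *There is $\eta_0>0$ such that the following holds for $\eta\le\eta_0$, $\delta\le t\le1$ and $x\in\eta tB_t^\circ$.*

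*(i) On $\Omega$ we have $|x\cdot y|+\ell\le(1+3d)\,\eta\,(t+\psi)$.*

*(ii) If $t=\delta$ and $x^THx\le\eta\delta$, then $x\in A_\delta$.*

*Proof.* (i) If $y\notin B_t$, convexity gives $ty/(\psi(y)-\delta)\in B_t$. Hence $|x\cdot y|\le\eta(t+\psi(y))$ on all of $\mathbb R^d$. Taking $y=e_i$ shows that $|x_i|\le C\eta\le\frac14$.

For $y\in S_i$, put $y'=y-\operatorname{sgn}(w_i)e_i$. Since $v$ is periodic,
$$\psi(y')=\psi(y)+\tfrac12-|w_i|\le\psi(y)+|x_i|.\tag{5}$$
Therefore $|x_i|\le|x\cdot y|+|x\cdot y'|\le\eta(2t+2\psi(y)+|x_i|)$, and so $|x_i|\le3\eta(t+\psi(y))$ on $S_i$. The claim follows from (2).

(ii) We first show that $\int\ell\,d\nu\lesssim x^THx$. Let $F$ be the intersection of $\Omega$ with a line parallel to $e_i$, and let $y$ minimize $\psi$ on $F\cap S_i$. The last bound gives $|x_i|\le\psi(y)$. By (5) and convexity, $\psi\le2\psi(y)$ on the unit segment $[y,y']$, at least half of which lies in $F$. As $\psi\le C$ on $\Omega$,
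$$\int_F(x\cdot z)^2\psi(z)^{-\gamma-2}dz\gtrsim x_i^2\,\psi(y)^{-\gamma-1}\gtrsim|x_i|\int_{F\cap S_i}\psi^{-\gamma-1}dz.$$
Integrate over the lines and use both bounds on the density. This gives $|x_i|\nu(S_i)\lesssim x^THx$, and we sum over $i$.

Now put $\xi=x\cdot y+\ell$. By (i) we may assume $|x\cdot y|+\ell\le\psi/4$. Convexity and $\delta\le\psi$ give, for a constant $\kappa>0$,
$$\Big(1+\frac{\delta-\xi}\psi\Big)^{-\gamma}\le\frac12\Big(1+\frac{2\delta}\psi\Big)^{-\gamma}+\frac12\Big(1-\frac{2\xi}\psi\Big)^{-\gamma}\le1-\kappa\frac\delta\psi+\gamma\frac\xi\psi+C\frac{\xi^2}{\psi^2}.$$
Since $\nu$ is centred and $\xi^2/\psi\le2(x\cdot y)^2/\psi+\ell$, we obtain for small $\eta_0$
$$\int\psi\Big[\Big(1+\frac{\delta-\xi}\psi\Big)^{-\gamma}-1\Big]d\nu\le-\kappa\delta+C\,x^THx\le0.$$
This says that $\int(\psi+\delta-\xi)^{-\gamma}d\beta_0\le\tau^{-\gamma}$. Comparison with (3) gives $a(x)\le\delta$. □

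**Lemma 4.5.** $|A_\delta|\,|B_\delta|\gtrsim\delta^d$.

*Proof.* By John's theorem, there are positive definite matrices $M,N$ with
$$\max_{y\in B_\delta}(x\cdot y)^2\asymp\delta\,x^TMx,\qquad\max_{x\in A_\delta}(x\cdot y)^2\asymp\delta\,y^TNy.$$
Every convex body satisfies $|B-B|\le4^d|B|$, by Rogers and Shephard (1957). Hence $|B_\delta|\gtrsim\delta^{d/2}\sqrt{\det M}$ and $|A_\delta|\gtrsim\delta^{d/2}\sqrt{\det N}$.

By Lemma 4.4(ii),
$$\{x^T(M+H)x\le\delta/C\}\subset A_\delta\subset\{x^TN^{-1}x\le C\delta\}.$$
This inclusion and its counterpart give
$$N^{-1}\le C(M+H),\qquad M^{-1}\le C(N+G).$$
Change variables as in Lemma 4.3, which preserves $\det M\det N$. Then $H=I$, and $G\le CI$ by that lemma.

List the eigenvalues $M_i$ of $M$ in increasing order and the eigenvalues $N_i$ of $N$ in decreasing order. Monotonicity of eigenvalues gives $N_i^{-1}\le C(M_i+1)$ and $M_i^{-1}\le C(N_i+1)$. Thus
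$$1\le C\big(M_iN_i+\min(M_i,N_i)\big)\le C\big(M_iN_i+\sqrt{M_iN_i}\big).$$
It follows that $M_iN_i\gtrsim1$ for every $i$. □

*Proof of Proposition 4.1.* If $\tau\ge8d$, Lemma 2.3 gives $\delta\ge\tau/2$. Fix $\tau_0>0$, let $\tau\in[\tau_0,8d]$, and suppose first that $0<\delta\le1$.

The set $B_1$ lies in a ball of radius $C$, and reduction modulo $\mathbb Z^d$ into $\Omega$ does not increase $\psi$. Hence $|B_t|\lesssim\beta_0(B_t)$ for $t\le1$. By (3) and the layer cake formula,
$$|A_\delta|+|B_\delta|\lesssim(\delta/\tau)^\gamma,\qquad\int_\delta^1t^{-\gamma-1}\big(|A_t|+|B_t|\big)\,dt\lesssim\tau^{-\gamma}.\tag{6}$$
If $2\gamma>d$, the first inequality and Lemma 4.5 give
$$\delta\gtrsim\tau^{2\gamma/(2\gamma-d)}.\tag{7}$$

If $2\gamma=d$, let constants depend on $\tau_0$ as well. The same two facts give $|B_\delta|\gtrsim\delta^\gamma$, so $B_\delta$ carries a fixed fraction of $\int\psi^{-\gamma}d\beta_0$. Consequently there is $\kappa>0$ with
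$$\int(\psi+t)^{-\gamma}d\beta_0\le(1-\kappa)\tau^{-\gamma}\qquad\text{for all }t\ge\delta.$$
Let $\delta\le t\le1$ and $x\in\eta tB_t^\circ$. For $\eta$ small in terms of $\kappa$, Lemma 4.4(i) yields
$$\int(\psi+t-x\cdot y-\ell)^{-\gamma}d\beta_0\le\big(1-(1+3d)\eta\big)^{-\gamma}(1-\kappa)\tau^{-\gamma}\le\tau^{-\gamma}.$$
By (3), $\eta tB_t^\circ\subset A_t$. John's theorem and the Rogers–Shephard inequality give $|B_t||B_t^\circ|\gtrsim1$. Hence $|A_t|+|B_t|\gtrsim t^{d/2}=t^\gamma$ at every scale $t\in[\delta,1]$. The second inequality in (6) now gives $\log(1/\delta)\le C$.

In both cases there is $\delta_0\in(0,1)$ such that $\delta\notin(0,\delta_0)$ for all $\tau\in[\tau_0,8d]$. But $\delta$ is continuous in $\tau$ and is at least $4d$ at $\tau=8d$. Therefore $\delta\ge\delta_0$ on the whole interval. The bound on $\|p\|_\infty=(\tau/\delta)^\gamma$ follows from (7) when $\delta\le1$, and is immediate otherwise. □

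## 5 Sample Complexity for Regularization of Linear Growth

From now on, constants may also depend on $\varepsilon$. Write $D_{ij}=D(X_i,Y_j)$, which is almost surely positive. Call a nonnegative $n\times n$ matrix $P$ *admissible* if all its row and column means equal $1$. These are the densities of the couplings of $\hat\alpha_n$ and $\hat\beta_n$.

Put $R(t,z)=tz-\frac\tau qz^q-\Gamma(t)$. Then $R(t,z)=t\,h(t)\varrho(z/h(t))$, where $\varrho(s)=s-1-(s^q-1)/q$. Hence, for all $z\ge0$,
$$0\le R(t,z)\lesssim t\,\min\Big(|z-h(t)|,\ \frac{(z-h(t))^2}{h(t)}\Big).\tag{8}$$

**Lemma 5.1.** *We have $\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)=U_n+\mathcal E_n$, where*
$$U_n=\frac1{n^2}\sum_{i,j}\big(u(X_i)+v(Y_j)+\Gamma(D_{ij})\big),\qquad\mathcal E_n=\min_{P\text{ admissible}}\frac1{n^2}\sum_{i,j}R(D_{ij},P_{ij}).$$
*Moreover:*

*(i) $b_n=\mathbb E\mathcal E_n$ and $b_n\le\Delta_n\le b_n+Cn^{-1/2}$.*

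*(ii) $\mathbb E[\mathcal E_n\mathbf 1_F]\lesssim\mathbb P(F)^{1/\gamma}$ for every event $F$.*

*(iii) For any numbers $a_i<\min_jD_{ij}$,*
$$\mathcal E_n\ge\frac1{n^2}\sum_{i,j}\big(a_i+\Gamma(D_{ij}-a_i)-\Gamma(D_{ij})\big).$$

*Proof.* The decomposition follows by inserting $c=u\oplus v+D$ into Definition 2.1. By Theorem 2.2, $\mathbb EU_n=\mathrm{OT}_\varepsilon(\alpha,\beta)$. Moving one sample point changes the objective of each admissible matrix by at most $\|c\|_\infty/n$. The Efron–Stein inequality therefore gives (i).

For (ii), take $P\equiv1$ and use $R(D,1)\lesssim1+p^q$, Hölder's inequality and $\int p\le1$. For (iii), use $R(t,z)\ge az+\Gamma(t-a)-\Gamma(t)$. □

**Lemma 5.2.** *Let $k$ be a bounded density of a coupling of $\alpha$ and $\beta$, with $k\ge k_0:=h(\tau+4d)$. Then*
$$b_n\lesssim\int_{\{k\ne p\}}D\,(p+k)\,d(\alpha\otimes\beta)+\frac1n\int k^2\,d(\alpha\otimes\beta)+\big(ne^{-n/(C\|k\|_\infty)}\big)^{1/\gamma}.$$
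*In particular, if $\delta>0$, then $b_n\le C(\delta)/n$.*

*Proof.* Let $1+g_i$, $1+g_j'$ and $1+\bar g$ be the row, column and overall means of $k_{ij}=k(X_i,Y_j)$. The matrix $P_{ij}=k_{ij}-g_i-g_j'+\bar g$ has all row and column means equal to $1$. Also $\mathbb E(P_{ij}-k_{ij})^2\lesssim n^{-1}\int k^2$.

By Bernstein's inequality, all $|g_i|,|g_j'|$ are at most $k_0/3$ outside an event of probability at most $4ne^{-n/(C\|k\|_\infty)}$. In that case $0\le P\le2k$. Apply the linear bound in (8) where $k\ne p$, the quadratic bound where $k=p$, and Lemma 5.1(ii) on the exceptional event. □

For $2\gamma<d$ we need the geometry of the set where $D$ is small. We use Minty's coordinates, as Carlier, Pegon and Tamanini (2023) did for the entropic cost. On the torus, represent each pair by $x\in[0,1)^d$ and $y\in x+[-\frac12,\frac12)^d$. Put $\zeta=x+y$ and $\chi=x-y$.

**Lemma 5.3.** *Let $D\ge0$ be any continuous function of the form $c-u\oplus v$. If $D(x,y)\le t$ and $D(x',y')\le t$, then*
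$$|\chi-\chi'|^2\le|\zeta-\zeta'|^2+8t,\qquad D(x,y')\le2t+\tfrac14|\zeta-\zeta'|^2.$$
*With $C$ independent of $\varepsilon$, we have $(\alpha\otimes\beta)(D\le t)\le Ct^{d/2}$ and, if $2\gamma<d$,*
$$\int_{\{D\le t\}}h(D)\,d(\alpha\otimes\beta)\le C\tau^\gamma t^{d/2-\gamma}.\tag{9}$$

*Proof.* The first two claims follow from
$$0\le D(x,y')+D(x',y)\le2t+(x-x')\cdot(y-y')=2t+\tfrac14|\zeta-\zeta'|^2-\tfrac14|\chi-\chi'|^2.$$
For fixed $\zeta$, the section of $\{D\le t\}$ thus has diameter at most $\sqrt{8t}$ in $\chi$. Fubini's theorem gives the volume bound. Summing over dyadic values of $D$ gives (9). □

The next proof combines the rounding step of Altschuler, Weed and Rigollet (2017) with a multiscale matching in the manner of Dudley (1969).

**Lemma 5.4.** *Let $d\ge5$ and $2\gamma<d$. There is $\kappa=\kappa(d,q)>0$ with $b_n\lesssim n^{-2/d}(\sqrt m+n^{-\kappa})$.*

*Proof.* Choose $L$ with $2^{Ld}\asymp n$. We build a tree of cells with root $X\times X$ at level $0$. For $1\le l\le L$, the cells of level $l$ are the nonempty sets $\{D\le4^{-l},\ \zeta\in I\}$, where $I$ is a dyadic cube of side $2^{-l}$. There are $\mathcal O(2^{ld})$ of them. By Lemma 5.3, the two projections of a cell have diameter $\mathcal O(2^{-l})$, and $D\lesssim4^{-l}$ on their product.

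Let $Z^*$ be the cell $Z$ with its children removed. Let $f_Z,g_Z$ be the densities, relative to $\alpha,\beta$, of the marginals of $\pi|_{Z^*}$. Then $\sum_Zf_Z=\sum_Zg_Z=1$ almost everywhere. We regard $f_Z\hat\alpha_n$ as the supply of $Z$ and $g_Z\hat\beta_n$ as its demand.

*Step 1: rounding.* Let $Z$ have level $l<L$. On $Z^*$ there is no singular mass, and $p\lesssim4^{l\gamma}\le2^{ld}$. Let $e_Z$ be the sum of the $L^1$ distances between the marginals of $p\mathbf 1_{Z^*}(\hat\alpha_n\otimes\hat\beta_n)$ and the supply and demand. The expected error in the first marginal is at most
$$n^{-1/2}\int\Big(\int p^2\mathbf 1_{Z^*}\,d\beta\Big)^{1/2}d\alpha\lesssim n^{-1/2}\big(2^{-ld}\cdot2^{ld}\pi(Z)\big)^{1/2},$$
by Cauchy–Schwarz on the projection of $Z$. Thus $\mathbb Ee_Z\lesssim\sqrt{\pi(Z)/n}$.

Scale down the rows that exceed their supply, and then the columns that exceed their demand. This removes mass at most $e_Z$, and leaves unused supply and demand of mass at most $2e_Z$ each. At level $L$ we discard the measure entirely. There the removed mass and the unused supply each have expectation at most $\pi(Z)$.

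*Step 2: matching.* Proceed from the leaves to the root. In each cell, pool the unused supply and demand with what the children pass up. Match as much as possible by a product measure, and pass the excess to the parent.

Every operation uses equal amounts of supply and demand. The excess of $Z$ therefore has mass
$$\Big|\int\sum f_{Z'}\,d\hat\alpha_n-\int\sum g_{Z'}\,d\hat\beta_n\Big|,$$
where the sums run over $Z$ and its descendants. Both sums take values in $[0,1]$ and have mean $\pi(Z)$, so the expected excess is at most $2\sqrt{\pi(Z)/n}$. At the root the excess is zero, so we end with a coupling.

*Step 3: cost.* By the linear bound in (8), each unit of mass removed or added at level $l$ costs $\mathcal O(4^{-l})$. Let $m_l$ be the total $\pi$-mass of the cells of level $l$. By Cauchy–Schwarz,
$$b_n\lesssim4^{-L}m_L+\sum_{l=0}^L4^{-l}\sqrt{2^{ld}m_l/n}.$$
By (9), $\sqrt{m_l}\le\sqrt m+C2^{-l\kappa'}$ with $\kappa'=\min(d/2-\gamma,\frac14)$. Since $d/2-2-\kappa'>0$, the resulting geometric sums are dominated by $l=L$. Take $\kappa=\kappa'/d$. □

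**Lemma 5.5.** *If $m>0$, then $\liminf_nn^{2/d}b_n\gtrsim m^{1+2/d}$.*

*Proof.* In Lemma 5.1(iii), take $a_i=s$ if $\min_jD_{ij}\ge2s$ and $a_i=0$ otherwise. The volume bound of Lemma 5.3 and the concavity of $\Gamma$ give
$$b_n\ge s\Big(1-Cns^{d/2}-\int_{\{D\ge2s\}}h(D-s)\,d(\alpha\otimes\beta)\Big).$$
The integrand is at most $2^\gamma p$, so the integral tends to $1-m$ as $s\to0$. Choose $s$ with $Cns^{d/2}=m/2$. □

**Theorem 5.6.** *Let $\alpha,\beta\in\mathcal P_\Lambda$.*

*(i) Let $X=\mathbb T^d$ and $q\ge1-2/d$. For every $\varepsilon>0$ there is $C=C(d,q,\Lambda,\varepsilon)$ with*
$$0\le b_n\le\frac Cn,\qquad\Delta_n\le\frac C{\sqrt n}.$$

*(ii) Let $X$ be the torus or the cube, $d\ge5$ and $q<1-2/d$. The bounds in (i) hold for $\varepsilon>4d(1-q)$. However, there is $\varepsilon_0=\varepsilon_0(d,q,\Lambda)>0$ such that*
$$\Delta_n\asymp b_n\asymp n^{-2/d}\qquad\text{for every }\varepsilon<\varepsilon_0.$$

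*(iii) In the setting of (ii), let $\varepsilon>0$ be arbitrary. Then $\Delta_n\asymp n^{-2/d}$ if $m>0$, and $\Delta_n=\mathcal O(n^{-2/d-\kappa})$ for some $\kappa>0$ if $m=0$.*

*Proof.* Part (i) follows from Proposition 4.1 and Lemmas 5.1 and 5.2. Part (iii) follows from Lemmas 5.1, 5.4 and 5.5, since $2/d<1/2$.

For (ii), Lemma 2.3 gives $\delta\ge\tau-4d>0$ when $\varepsilon>4d(1-q)$. On the other hand, (9) with $t=1$ gives $1-m\le(C+1)\tau^\gamma$. Hence $m>0$ for small $\varepsilon$. □

## 6 Computation of the Critical Regularization

Let $X=\mathbb T^d$, $\alpha=\beta=\lambda$ and $q<1-2/d$. By uniqueness and translation invariance, $u\oplus v$ is constant, so $D=c+\delta$. Put
$$\varepsilon_c=(1-q)\Big(\int_Q\big(\tfrac12|z|^2\big)^{-\gamma}dz\Big)^{-1/\gamma},$$
so that $\int h(c)=(\varepsilon/\varepsilon_c)^\gamma$. Recall that $\int h(c+\delta)=1-m$ and $m\delta=0$. Hence $\delta>0$ for $\varepsilon>\varepsilon_c$, while $\delta=0$ and $m=1-(\varepsilon/\varepsilon_c)^\gamma$ for $\varepsilon\le\varepsilon_c$.

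**Theorem 6.1.** *In this setting, let $d\ge5$ and let $\theta$ be given by (1). Then*
$$\begin{aligned}&\Delta_n\asymp n^{-1}&&\text{if }\varepsilon>\varepsilon_c,\\&n^{-\theta}/\log n\lesssim\Delta_n\lesssim n^{-\theta}\log n&&\text{if }\varepsilon=\varepsilon_c,\\&\Delta_n\asymp n^{-2/d}&&\text{if }\varepsilon<\varepsilon_c.\end{aligned}$$
*The same bounds hold for $b_n$.*

*Proof.* The last case follows from Lemmas 5.1, 5.4 and 5.5. Let $\varepsilon\ge\varepsilon_c$, and write $|z|=\operatorname{dist}(x,y)$.

*Step 1: reduction to the bias.* The differences $X_i-Y_j$ are pairwise independent. Thus $\mathbb E|U_n-\mathbb EU_n|\lesssim1/n$ for $\varepsilon>\varepsilon_c$. At $\varepsilon_c$ we have $|\Gamma(c)|\asymp|z|^{2-2\gamma}$. Splitting at $|z|=\rho=n^{-2/d}$ gives
$$\mathbb E|U_n-\mathbb EU_n|\lesssim\rho^{d+2-2\gamma}+\frac1n\Big(\int_{|z|>\rho}|z|^{4-4\gamma}\Big)^{1/2}\lesssim n^{-2(d+2-2\gamma)/d}+\frac{\sqrt{\log n}}n.$$
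The exponent $2(d+2-2\gamma)/d$ is at least $1$ if $d\ge4\gamma$. It is at least $\theta$ if $d<4\gamma$, because then $d/2\le\min(d,2\gamma+2)$. Since $b_n\le\Delta_n\le b_n+\mathbb E|U_n-\mathbb EU_n|$, it suffices to estimate $b_n$.

*Step 2: lower bounds.* In Lemma 5.1(iii), choose each $a_i$ optimally from $\{0,-s\}$. Concavity of $\Gamma$ gives
$$b_n\ge s\,\mathbb E(S_s-1)_+,\qquad S_s=\frac1n\sum_jh(D_{1j}+s).\tag{10}$$

Suppose that $\varepsilon>\varepsilon_c$ or $d\ge4\gamma$. Then $\int|h'(D)|<\infty$, so $\mathbb E(S_s-1)_+\ge\frac12\mathbb E|S_0-1|-Cs$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|S_0-1|\gtrsim n^{-1/2}\int|p-1|$, and $p$ is not constant. Taking $s$ to be a small multiple of $n^{-1/2}$ yields $b_n\gtrsim1/n$.

Now let $\varepsilon=\varepsilon_c$ and $d<4\gamma$. Take $s=r^2$, where $r=\eta\,n^{-1/\min(d,2\gamma+2)}$ and $\eta$ is a small constant. If $d=2\gamma+2$, replace $n$ by $n\log n$ in this definition. Put $A=r^{-2\gamma}/n$. We have
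$$1-\int_{|z|>r}h(c+r^2)\lesssim r^{d-2\gamma}+r^2\int_r^1\rho^{d-2\gamma-3}d\rho\lesssim\eta A$$
for large $n$, with constants independent of $\eta$.

With probability of order $nr^d\le\eta^d$, exactly one $Y_j$ lies within distance $r$ of $X_1$. Condition on this event. That point contributes at least $A/C$ to $S_s$. The contribution of the other points has mean at least $1-C\eta A$ and variance at most $Cr^{d-4\gamma}/n=CA^2nr^d$. For small $\eta$, Chebyshev's inequality gives $S_s-1\gtrsim A$ with conditional probability at least $\frac12$. By (10),
$$b_n\gtrsim r^2\cdot nr^d\cdot A=r^{d+2-2\gamma}\gtrsim n^{-\theta}/\log n.$$

*Step 3: upper bounds from Lemma 5.2.* For $\varepsilon>\varepsilon_c$ that lemma gives $b_n\lesssim1/n$. At $\varepsilon_c$, let $k$ be obtained from $p$ by replacing it on $\{|z|\le r\}$ with its average there. Then $k$ is the density of a coupling, and
$$k\asymp(r+|z|)^{-2\gamma},\qquad\int_{|z|\le r}c\,(p+k)\lesssim r^{d+2-2\gamma}.\tag{11}$$
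If $d>2\gamma+2$, take $r=n^{-1/(2\gamma+2)}$. Then $\|k\|_\infty\asymp n^{\gamma/(\gamma+1)}$ and $\int k^2\lesssim r^{d-4\gamma}+\log(1/r)$. Lemma 5.2 gives $b_n\lesssim n^{-\theta}\log n$.

*Step 4: the upper bound for $d\le2\gamma+2$.* Here the marginals of $k$ must be corrected scale by scale. Note that $d<4\gamma$. Take $r=2^{-L}$ with $r^d\asymp K\log n/n$, where $K$ is a large constant. We discard events of total probability $\mathcal O(n^{-\gamma})$, which cost $\mathcal O(1/n)$ by Lemma 5.1(ii). First, we may assume that every dyadic cube $I$ of side $s\ge r$ contains between $ns^d/2$ and $2ns^d$ points of each sample.

Let $g_i=\frac1n\sum_jk(X_i,Y_j)-1$, and let $g_I$ be the average of the $g_i$ with $X_i\in I$. Then $g_I=\int F_I\,d(\hat\beta_n-\lambda)$, where $F_I$ is the average of the functions $k(X_i,\cdot)$ with $X_i\in I$. By the point counts for the first sample and (11),
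$$F_I(y)\lesssim s^{-d}\int_Ik(x,y)\,dx\lesssim\big(s+\operatorname{dist}(y,I)\big)^{-2\gamma}.$$
In particular $\int F_I^2\lesssim s^{d-4\gamma}$. Apply Bernstein's inequality conditionally on the first sample, together with a union bound. We may assume that for all $I$,
$$|g_I|\le Cs^{d-2\gamma}\sqrt{\frac{\log n}{ns^d}}\le CK^{-1/2}s^{d-2\gamma}(r/s)^{d/2},$$
with $C$ independent of $K$. In the same way, each $g_i$ obeys this bound with $s=r$.

Let $I_l(i)$ be the dyadic cube of side $2^{-l}$ containing $X_i$. Put $g_i^l=g_{I_l(i)}$ for $l\le L$ and $g_i^{L+1}=g_i$. The number $g_i^0=\bar g$ does not depend on $i$. The matrix
$$M_{ij}=\sum_{l=0}^L\big(g_i^{l+1}-g_i^l\big)\frac{\mathbf 1\{Y_j\in I_l(i)\}}{\hat\beta_n(I_l(i))}$$
has row means $g_i-\bar g$ and column means $0$. Construct $M'$ in the same way for the columns. Then $P=k-\bar g-M-M'$ has all row and column means equal to $1$.

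Only scales $s\gtrsim r+|z|$ contribute to an entry at distance $|z|$. For large $K$ we therefore have
$$|P-k|\le k\,\Big(\frac r{r+|z|}\Big)^{d/2},$$
so $P$ is admissible. Use the linear bound in (8) for $|z|\le r$ and the quadratic bound elsewhere. Since $\gamma>1$,
$$b_n\lesssim r^{d+2-2\gamma}+r^d\int_{|z|>r}|z|^{2-2\gamma-d}\,dz+\frac1n\lesssim\Big(\frac{\log n}n\Big)^\theta.\qquad\square$$

**Example 6.1.** For the Hellinger penalty, $\theta$ equals $3/5$, $2/3$ and $5/6$ in dimensions $5$, $6$ and $7$, and $\theta=1$ from dimension $8$ on. For $q=3/4$ and $d=10$ we get $\theta=2/5$. In that case the critical plan is absolutely continuous, yet the convergence is slower than $n^{-1/2}$.

## 7 Sample Complexity for Arbitrary Estimators

We keep $X=\mathbb T^d$, $d\ge5$ and $q<1-2/d$. Consider the minimax risk
$$\mathcal R_n(\Lambda)=\inf_{\hat T}\ \sup_{\alpha,\beta\in\mathcal P_\Lambda}\mathbb E\big|\hat T-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|,$$
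where $\hat T$ is any measurable function of the two samples. We bound it from below using two priors with matching moments. This method goes back to Lepski, Nemirovski and Spokoiny (1999). For lower bounds without regularization, see Niles-Weed and Rigollet (2022).

Fix a smooth nonzero function $F\ge0$ with compact support in $(0,2^{-d})$ and $|F'|\le1$. For $0\le s\le s_0$, with $s_0$ small, the radial map
$$T_s(x)=\big(1+sF(w)/w\big)^{1/d}x,\qquad w=|x|^d,$$
pushes the density $1+sF'(w)$ on $Q$ to Lebesgue measure. We can write $T_s=\mathrm{id}-\nabla u_s$, where $u_s$ vanishes near $\partial Q$ and $\|u_s\|_{C^2}\lesssim s$. With $\omega_d$ the volume of the unit ball, the cost of this map is
$$W(s)=\frac{\omega_d}2\int\big((w+sF)^{1/d}-w^{1/d}\big)^2(1+sF')\,dw.$$
Differentiating in $s$ and integrating by parts in $w$ gives
$$W'(s)=\frac{\omega_d}d\int w^{1/d-1}F\,\big((w+sF)^{1/d}-w^{1/d}\big)\,dw.\tag{12}$$

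Split the torus into $N=r^{-d}$ cubes $I$ with centres $z_I$. Given numbers $s_I\in[0,s_0]$, let $\alpha$ have density $1+s_IF'(|x-z_I|^d/r^d)$ on $I$. Each cube has $\alpha$-mass $1/N$. Define
$$\tilde u(x)=r^2u_{s_I}\big((x-z_I)/r\big)\ \text{ on }I,\qquad\tilde v(y)=\min_x\big(c(x,y)-\tilde u(x)\big).$$
Both functions are $\mathcal O(r^2)$. For small $s_0$ the function $\frac12|x|^2-\tilde u$ is convex. Hence $\tilde D=c-\tilde u\oplus\tilde v\ge0$ vanishes on the graph of $\mathrm{id}-\nabla\tilde u$, and the unregularized cost is
$$\mathrm{OT}_0(\alpha,\lambda)=\int\tilde u\,d\alpha+\int\tilde v\,d\lambda=\frac{r^2}N\sum_IW(s_I).\tag{13}$$

**Lemma 7.1.** *Let $\varepsilon<\varepsilon_c$ and $m=1-(\varepsilon/\varepsilon_c)^\gamma$. As $r\to0$, uniformly in $(s_I)$,*
$$\mathrm{OT}_\varepsilon(\alpha,\lambda)=\mathrm{OT}_\varepsilon(\lambda,\lambda)+m\,\mathrm{OT}_0(\alpha,\lambda)+o(r^2).$$

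*Proof.* Identify $\alpha$ with its density and write $h(c(x,y))=k(x-y)$. Then $k\in L^1$ and $\int k=1-m$. By translation invariance, $\int\Gamma(c)\,d(\alpha\otimes\lambda)=\mathrm{OT}_\varepsilon(\lambda,\lambda)$. The measure $k\,(\alpha\otimes\lambda)$ has marginals $(1-m)\alpha$ and $(1-m+f)\lambda$, where $f=k*(\alpha-1)$.

We have $\alpha-1=\operatorname{div}V$, where $V=\frac{s_IF(w)}{d\,w}(x-z_I)$ on $I$ and $w=|x-z_I|^d/r^d$. Both $\alpha-1$ and $V/r$ are bounded and have mean zero on each cube. Continuity of translations in $L^1$ therefore gives $\|f\|_\infty=o(1)$ and $\|k*V\|_\infty=o(r)$.

*Upper bound.* Let $\lambda'=(1-f/m)\lambda$. Add to $k\,(\alpha\otimes\lambda)$ an optimal unregularized plan between $m\alpha$ and $m\lambda'$. The result couples $\alpha$ and $\lambda$, and adding mass cannot increase the penalty in Definition 2.1. Thus
$$\mathrm{OT}_\varepsilon(\alpha,\lambda)\le\mathrm{OT}_\varepsilon(\lambda,\lambda)+m\,\mathrm{OT}_0(\alpha,\lambda').$$
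The linear interpolation from $\lambda$ to $\lambda'$ has density at least $\frac12$ and flux $k*V/m$. The formula of Benamou and Brenier (2000) bounds the squared Wasserstein distance by the kinetic energy of this path, so $W_2(\lambda,\lambda')=o(r)$. By the triangle inequality, $\mathrm{OT}_0(\alpha,\lambda')\le\mathrm{OT}_0(\alpha,\lambda)+o(r^2)$.

*Lower bound.* We evaluate $J(\tilde u,\tilde v)$. Put $t=r^2\log(1/r)$. On $\{c\le t\}$ we have $\tilde D\le2t$. By (9), the integrals of $|\Gamma(c)|$, $|\Gamma(\tilde D)|$ and $k\,|\tilde u\oplus\tilde v|$ over this set are $\mathcal O(t^{1+d/2-\gamma})=o(r^2)$. On its complement,
$$\Gamma(\tilde D)-\Gamma(c)=-k\,(\tilde u\oplus\tilde v)\big(1+\mathcal O(r^2/t)\big).$$
Using the marginals of $k\,(\alpha\otimes\lambda)$, we obtain
$$J(\tilde u,\tilde v)=\mathrm{OT}_\varepsilon(\lambda,\lambda)+m\Big(\int\tilde u\,d\alpha+\int\tilde v\,d\lambda\Big)+o(r^2).$$
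The claim follows from Theorem 2.2 and (13). □

**Theorem 7.2.** *Let $X=\mathbb T^d$, $d\ge5$ and $q<1-2/d$.*

*(i) If $\varepsilon>\varepsilon_c$, there is $\Lambda>1$ with $\mathcal R_n(\Lambda)=\mathcal O(n^{-1/2})$.*

*(ii) If $\varepsilon<\varepsilon_c$, then $\mathcal R_n(\Lambda)=n^{-2/d+o(1)}$ for every $\Lambda>1$. The lower bound holds even if $\beta=\lambda$ is known.*

*Proof.* (i) We have $\delta>0$ for uniform marginals. By Lemma 2.3, $\delta$ is bounded away from zero over $\mathcal P_\Lambda\times\mathcal P_\Lambda$ when $\Lambda$ is close to $1$. Apply Lemmas 5.1 and 5.2.

(ii) The upper bound follows from Lemmas 5.1 and 5.4, whose constants are uniform over $\mathcal P_\Lambda$. For the lower bound, take $s_0$ so small that the measures constructed above lie in $\mathcal P_\Lambda$, and fix an integer $K\ge1$.

Give the point $js_0/(K+1)$ the weight $2^{-K}\binom{K+1}j$, for $0\le j\le K+1$. The even indices form a probability measure $\Pi_0$, and the odd indices form another, $\Pi_1$. Integration against $\Pi_0-\Pi_1$ is a multiple of a finite difference of order $K+1$, so the two measures share their first $K$ moments. By (12),
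$$W^{(K+1)}(s)=\frac{\omega_d}d\prod_{j=0}^{K-1}\Big(\frac1d-j\Big)\int w^{1/d-1}F^{K+1}(w+sF)^{1/d-K}dw,$$
which never vanishes. Hence $\int W\,d\Pi_0\ne\int W\,d\Pi_1$.

Draw the $s_I$ independently, either all from $\Pi_0$ or all from $\Pi_1$, and take $N\asymp n^{1+2/K}$. The two resulting densities of $(X_1,\dots,X_n)$ agree wherever no cube contains more than $K$ points. Their total variation distance is therefore at most $N(n/N)^{K+1}=\mathcal O(1/n)$.

By Lemma 7.1, (13) and the law of large numbers, $\mathrm{OT}_\varepsilon(\alpha,\lambda)$ concentrates within $o(r^2)$ of a deterministic value under each prior. The distance between the two values is of order $r^2$. An estimator with risk $o(r^2)$ along a subsequence would thus distinguish the two priors, which is impossible. We conclude that
$$\mathcal R_n(\Lambda)\gtrsim r^2\asymp n^{-\frac2d(1+\frac2K)},$$
with a constant depending on $K$. Since $K$ is arbitrary, (ii) follows. □

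*Remark 7.1.* Three questions are not settled here. Proposition 4.1 uses the absence of a boundary, so Theorem 5.6(i) is not claimed for the cube. For non-uniform marginals we prove that both regimes occur, but not that a single value of $\varepsilon$ separates them. At $\varepsilon=\varepsilon_c$ we determine the exponent of the empirical cost, but not the minimax exponent.

## References

Altschuler, J., J. Weed and P. Rigollet (2017). "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration". In: *Advances in Neural Information Processing Systems* 30.

Ambrosio, V., B. Bergh, T. Freidling and L. Streck (n.d.). "Sample Complexity for Regularized Optimal Transport". University of Cambridge.

Benamou, J.-D. and Y. Brenier (2000). "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem". In: *Numer. Math.* 84.

Carlier, G., P. Pegon and L. Tamanini (2023). "Convergence rate of general entropic optimal transport costs". In: *Calc. Var. Partial Differential Equations* 62.

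Chizat, L., P. Roussillon, F. Léger, F.-X. Vialard and G. Peyré (2020). "Faster Wasserstein distance estimation with the Sinkhorn divergence". In: *Advances in Neural Information Processing Systems* 33.

Dudley, R. M. (1969). "The speed of mean Glivenko–Cantelli convergence". In: *Ann. Math. Stat.* 40.

Genevay, A., L. Chizat, F. Bach, M. Cuturi and G. Peyré (2019). "Sample Complexity of Sinkhorn Divergences". In: *Proceedings of Machine Learning Research* 89.

González-Sanz, A., S. Eckstein and M. Nutz (2025). "Sparse regularized optimal transport without curse of dimensionality". Preprint.

González-Sanz, A., M. Nutz and A. J. Stromme (2026). "Finite-sample bounds for regularized optimal transport". arXiv:2606.25947.

Gvalani, R. S. and L. Koch (2026). "Sparsity and uniform regularity for regularised optimal transport". arXiv:2601.05130.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). "On estimation of the $L_r$ norm of a regression function". In: *Probab. Theory Related Fields* 113.

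Manole, T. and J. Niles-Weed (2024). "Sharp convergence rates for empirical optimal transport with smooth costs". In: *Ann. Appl. Probab.* 34.

Niles-Weed, J. and P. Rigollet (2022). "Estimation of Wasserstein distances in the spiked transport model". In: *Bernoulli* 28.

Rigollet, P. and A. J. Stromme (2025). "On the sample complexity of entropic optimal transport". In: *Ann. Stat.* 53.

Rogers, C. A. and G. C. Shephard (1957). "The difference body of a convex body". In: *Arch. Math.* 8.

Terjék, D. and D. González-Sánchez (2022). "Optimal transport with $f$-divergence regularization and generalized Sinkhorn algorithm". In: *Proceedings of Machine Learning Research* 151.
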